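# Credit–Storage Tradeoff in Battery Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The long-run fairness criterion of Chadha, Kulkarni and Nair lets the users of a shared battery run up debts of any size. We ask how much credit sharing actually needs. For arbitrarily correlated Markov net generation, and any mix of net generative and net demanding users, we find the optimal decay rate of the avoidable loss of load as a function of the battery size and the credit limit. It is the value of an explicit linear program over coalitions of users. When all users are net generative, we determine the optimal loss up to a constant factor. In that case sharing saves one unit of storage per unit of credit until a critical credit is reached, and without credit it saves only a bounded amount. With $n$ independent identical users, the critical credit is $n-1$ times the battery size if they are net generative, and zero if they are net demanding.

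**Index Terms**—Battery sharing, Overdraft, Price of fairness, Large deviations

## I. Introduction

A shared battery can be much smaller than the private batteries it replaces, because a user going through a long deficit can live on energy stored by others. While she does so, she is in debt to them. Chadha, Kulkarni and Nair [1] call the operation of such a battery fair if nobody's long-run rate of withdrawal exceeds her rate of injection. They deliberately allow an overdraft in the meantime, and they do not limit its size.

A real contract would set a limit, since a user may leave before repaying. The community then has two resources to choose: the battery size $b$ and the total credit $d$ extended to its members. This paper determines how one can be exchanged for the other.

Some loss of load is forced on net demanding users by fairness alone [1], so we study the loss in excess of that amount. We first show that its optimal exponent is the value $R(b,d)$ of a linear program (Theorems 3.1 and 3.2). The only assumption added to the model of [1] is that no user has zero drift, and without it the decay is not exponential. The program also gives the least credit at which the exponent of unlimited overdraft is attained.

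We then consider communities in which every user is net generative. Let $\lambda_i$ be the decay rate of user $i$ operating alone, and let $\lambda_e$ be the decay rate of the pooled system without any fairness constraint. We show that, uniformly in $b$ and $d$, the optimal loss of load rate is within a constant factor of
$$e^{-\lambda_e b}+\exp\Big(-\frac{b+d}{\sum_i 1/\lambda_i}\Big)$$
(Theorem 5.1). The first term is the loss of an unconstrained shared battery. The second is the loss of private batteries of total size $b+d$. Thus, up to a constant, all the storage saved by sharing has to be replaced by credit. The policy that attains this bound gives each user a virtual shelf and lets others borrow all but the square root of the space she is not using.

### Literature Survey

The model is that of [1]. For net generative users, that paper obtains the fair decay rate $\min_i\lambda_i/n$ by dividing the battery equally, and it shows that the price of fairness is unbounded over instances. Deulkar, Nair and Kulkarni characterize the decay rate of one user [2] and of a pooled system [3]. They prove that $\lambda_e\ge\min_i\lambda_i$ for independent users, so that one private-sized battery can serve the whole community. Their model has no individual accounts, and our results identify the credit on which this economy of scale depends. Virtual partitions of community storage appear in [4]. A tradeoff between envy and waste for a single finite stock is studied in [5], and the stability of balances in a token economy without storage in [6].

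The result closest in form to ours is due to Banerjee, Kanoria and Qian [7]. For a closed queueing network with Poisson demand, they find the optimal exponent of dropped demand by choosing a resting point that protects all vulnerable subsets of nodes. We take from them, and from [8], the idea of matching such a bound with a Lyapunov function. In our problem the total stock varies between two boundaries, the input is Markov, and a refusal is harmless or costly depending on the user's drift. Our Lyapunov function is suggested by the differential game view of rare events [9] and by Hopf's formula [10], and we smooth it in the spirit of [11]. The shelf policy is related to dynamic thresholds in shared-memory switches [12], which also keep some space free on purpose. We know of no earlier characterization of the joint effect of storage and credit.

## II. Model and Preliminaries

### A. Notation

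We write $[n]=\{1,\dots,n\}$, $y^\pm=\max(\pm y,0)$ and $w(J)=\sum_{i\in J}w_i$. The indicator vector of $J$ is $\mathbf 1_J$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the net generation process and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

For a bounded process $Y$, let
$$\langle Y\rangle=\lim_T\frac1T\sum_{t<T}\mathbb E\,Y(t).$$
The limit is taken along any sequence of horizons on which all the averages in use converge. Every sequence has such a subsequence, so our bounds hold for both lower and upper limits. We abbreviate $\langle\mathbb I\{Y\ge y\}\rangle$ to $\langle Y\ge y\rangle$.

### B. Model

As in [1], the vector of net generations $X(t)$ is an irreducible Markov chain on a finite set $S\subset\mathbb Z^n$. Its transition matrix satisfies $P(x,x)>0$ for all $x$, and every coordinate takes both signs on $S$. Let $\pi$ be the stationary law and $\Delta_i=\pi(x_i)$ the drift of user $i$. The net generative and net demanding users are
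$$\mathcal G=\{i:\Delta_i>0\},\qquad \mathcal D=\{i:\Delta_i<0\}.$$
Except in Proposition 4.3, we assume $\mathcal G\cup\mathcal D=[n]$.

After seeing $X(t)$, the operator chooses integers $A_i(t)$ between $0$ and $X_i(t)$. The choice may be randomized and may depend on the history. The battery starts empty, and its level $B(t+1)=B(t)+\sum_iA_i(t)$ must remain in $[0,b]$, where $b\ge1$ is an integer.

We add a credit limit $d_i\in\mathbb Z_{\ge0}$ for each user, and require
$$W_i(t):=d_i+\sum_{s<t}A_i(s)\ge0\qquad\text{for all }t. \tag{1}$$
We call $W_i$ the number of *tokens* held by user $i$. With $d=\sum_id_i$ we have $W([n])=B+d$. The constraints therefore say that $W(t)$ stays in
$$K(b,d)=\{w\in\mathbb R^n: w\ge0,\ d\le w([n])\le b+d\}.$$
Since $W$ is bounded, $\langle A_i\rangle=0$ for every $i$. So (1) implies fairness in the sense of [1].

The integer points of $K(b,d)$ are connected by unit steps, and the operator can make any such step by waiting for a suitable slot. Any integer point can thus be reached in finite expected time. In particular, the division of $d$ among the users does not affect long-run performance.

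### C. Excess Loss

The loss of load rate of user $i$ is $\mathrm{LLR}_i=\langle(A_i-X_i)^+\rangle$. Let $\mathrm{LLR}(b,d)$ be the infimum of $\sum_i\mathrm{LLR}_i$ subject to (1). By [1, Theorem 3.1], the *excess loss*
$$\mathrm{EL}(b,d)=\mathrm{LLR}(b,d)-\sum_{i\in\mathcal D}(-\Delta_i)$$
is nonnegative. Whenever $\langle A_i\rangle=0$, we have
$$\langle(X_i-A_i)^+\rangle=\mathrm{LLR}_i+\Delta_i. \tag{2}$$
The excess loss of a fair policy is therefore $\langle\omega\rangle$, where
$$\omega(t)=\sum_{i\in\mathcal G}(A_i(t)-X_i(t))^++\sum_{i\in\mathcal D}(X_i(t)-A_i(t))^+ .$$
Define
$$(\ell_i(x),u_i(x))=\begin{cases}(\min(x_i,0),\ x_i),& i\in\mathcal G,\\ (x_i,\ \max(x_i,0)),& i\in\mathcal D.\end{cases}$$
Then $\pi(\ell_i)<0<\pi(u_i)$, and
$$\omega=\sum_i\big[(A_i-u_i(X))^++(\ell_i(X)-A_i)^+\big]. \tag{3}$$
An action with $\ell(x)\le a\le u(x)$ causes no excess loss, and we call it *free*.

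### D. Decay Rates

For $f:S\to\mathbb R$, let $e^{\Lambda(f)}$ be the Perron root of the matrix $e^{f(x)}P(x,y)$, and let $\rho_f>0$ be its normalized right eigenvector. We use the following standard facts (see [13, Section 3.1]). Both $\Lambda(f)$ and $\rho_f$ are continuous in $f$. The function $\Lambda$ is convex, $\Lambda(0)=0$, and $\theta\mapsto\Lambda(\theta f)$ has derivative $\pi(f)$ at $0$. Finally,
$$\mathbb E_x\exp\sum_{t<N}f(X(t))\le\frac{\max\rho_f}{\min\rho_f}\,e^{N\Lambda(f)}. \tag{4}$$

For $\pi(f)<0$, define
$$\kappa(f)=\inf\{k>0:\Lambda(f/k)\le0\}<\infty .$$
This is the reciprocal of the decay rate for upward excursions of the walk with steps $f(X(t))$. It has three properties that we need.

- It is the gauge of a convex set. So it is positively homogeneous and subadditive, and hence continuous on $\{\pi(f)<0\}$.
- By convexity, $\Lambda(f/k)<0$ for $k>\kappa(f)$. If $\kappa(f)>0$, then $\Lambda(f/\kappa(f))=0$.
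- Since $\Lambda(f)\ge f(x)+\log P(x,x)$, we have $\kappa(f)=0$ exactly when $f\le0$.

The primitives enter our results through the numbers
$$\alpha_i=\kappa(-u_i),\qquad \alpha_0=\kappa\Big(-\sum_iu_i\Big),\qquad \beta_J=\kappa\Big(\sum_{i\in J}\ell_i\Big),$$
where $i\in[n]$ and $J$ ranges over the nonempty subsets of $[n]$. By subadditivity, $\alpha_0\le\bar\alpha:=\sum_{i\in[n]}\alpha_i$. For $i\in\mathcal G$ we have $\alpha_i>0=\beta_{\{i\}}$, and for $i\in\mathcal D$ we have $\beta_{\{i\}}>0=\alpha_i$.

## III. Maximizing Efficiency with Hard Constraints on Overdraft

### A. A linear program

Let $R(b,d)$ be the value of
$$
\begin{aligned}
\text{(LP)}\qquad \max_{r\ge0,\ w}\quad & r\\
\text{subject to}\quad & w_i\ge r\alpha_i && \forall i\in[n],\\
& w([n])\ge d+r\alpha_0,\\
& w(J)+r\beta_J\le b+d && \forall J\ne\emptyset .
\end{aligned}
$$
Here $w$ is the usual token holding and $r$ is the target exponent. The first constraint protects a user from exhausting her credit, and the second protects the battery from emptying. The third protects against a coalition accumulating every token, after which none of its net surplus can be accepted.

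The value $R$ is finite and homogeneous of degree one in $(b,d)$. It is positive, because any interior point of $K(b,d)$ is feasible for small $r$.

### B. Fundamental limit

**Theorem 3.1.** For all $b\ge1$ and $d\ge0$, we have $\mathrm{EL}(b,d)\ge c\,e^{-R(b,d)}$.

*Proof.* Fix a policy satisfying (1), and let $w=\langle W\rangle$. Consider the triples
$$(Y,h,f)=(-W_i,\ 0,\ -u_i),\quad \Big(-W([n]),\ -d,\ -\sum_iu_i\Big),\quad \Big(W(J),\ b+d,\ \sum_{i\in J}\ell_i\Big).$$
In each case $Y\le h$, and (3) gives $Y(t+1)-Y(t)\ge f(X(t))-\omega(t)$. When $\kappa(f)>0$, Lemma A.1 in the appendix yields
$$\langle\omega\rangle\ge c\,e^{-(h-\langle Y\rangle)/\kappa(f)}.$$
At least one triple has $\kappa(f)>0$, so $\langle\omega\rangle>0$.

Take $c$ common to all the triples and put $r=(\log(c/\langle\omega\rangle))^+$. Then $\langle Y\rangle+r\kappa(f)\le h$ for every triple, trivially so when $\kappa(f)=0$. These are the constraints of (LP). Hence $r\le R(b,d)$. ∎

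### C. Attaining the limit

Each constraint of (LP) treats one danger in isolation, as though the operator could devote every action to it. The dangers call for opposite actions. Nevertheless, one policy meets all the bounds.

**Theorem 3.2.** For all integers $b\ge1$ and $d\ge0$,
$$\lim_{m\to\infty}\frac1m\log\mathrm{EL}(mb,md)=-R(b,d).$$

The theorem follows from two lemmas. Write $K=K(b,d)$. For $p\in\mathbb R^n$, let
$$h(p)=\max_{w\in K}p\cdot w,\qquad \eta_p(x)=\sum_i\big(p_i^+\ell_i(x)-p_i^-u_i(x)\big).$$
Thus $\eta_p(x)$ is the minimum of $p\cdot a$ over free actions, and $\pi(\eta_p)<0$ for $p\neq0$. The first lemma says that the constraints of (LP) control every direction.

**Lemma 3.1.** If $(r,w)$ is feasible for (LP), then $p\cdot w+r\kappa(\eta_p)\le h(p)$ for all $p\ne0$.

*Proof.* Let $t=\max_ip_i$. If $t\ge0$, then $h(p)=t(b+d)$. Decomposing $p^+$ into its level sets gives
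$$p=\sum_kt_k\mathbf 1_{J_k}-\sum_ip_i^-\mathbf 1_{\{i\}},\qquad t_k\ge0,\quad\sum_kt_k=t.$$
Accordingly $\eta_p=\sum_kt_k\sum_{i\in J_k}\ell_i-\sum_ip_i^-u_i$. By subadditivity,
$$p\cdot w+r\kappa(\eta_p)\le\sum_kt_k\big(w(J_k)+r\beta_{J_k}\big)+\sum_ip_i^-(r\alpha_i-w_i)\le t(b+d).$$

If $t<0$, then $h(p)=td$ and $\eta_p=|t|(-\sum_iu_i)+\sum_i(t-p_i)(-u_i)$. Therefore
$$p\cdot w+r\kappa(\eta_p)\le|t|\big(r\alpha_0-w([n])\big)+\sum_i(t-p_i)(r\alpha_i-w_i)\le td.\qquad∎$$

**Lemma 3.2.** Let $0<2\delta<r<R(b,d)$. There exist a convex function $\Phi:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, and a point $w^\circ$, such that:

1. $\Phi(w^\circ)\le-r$;
2. the set $O=\{\Phi\le-\delta\}$ is contained in $K$;
3. if $w\in O$ and $g=\nabla\Phi(w)\ne0$, then $\Lambda(\eta_g)<0$.

*Proof.* Let $w^*$ be optimal for (LP), and let $K$ contain the ball of radius $\zeta>0$ about a point $w'$. Put
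$$w^\circ=\frac rRw^*+\Big(1-\frac rR\Big)w',\qquad \varepsilon=\Big(1-\frac rR\Big)\frac\zeta r,\qquad k(p)=\kappa(\eta_p)+\varepsilon|p|,$$
with $k(0)=0$. We have $p\cdot w'+\zeta|p|\le h(p)$. Together with Lemma 3.1, this gives $p\cdot w^\circ+rk(p)\le h(p)$ for all $p$.

The set $\{k=1\}$ is compact and meets every ray from the origin. Define
$$\Psi(w)=\max_{k(p)=1}\big(p\cdot w-h(p)\big).$$
This function is convex and $1/\varepsilon$-Lipschitz. It satisfies $\{\Psi\le0\}=K$ and $\Psi(w^\circ)\le-r$.

Although $k$ need not be convex, we claim that
$$\Psi(z)<0\ \text{ and }\ g\in\partial\Psi(z)\quad\Longrightarrow\quad k(g)\le1. \tag{5}$$
The subdifferential of a maximum of a compact family of affine functions is the convex hull of the maximizing slopes [14]. So $g$ is a convex combination of maximizers, and the convexity of $h$ gives $g\cdot z-h(g)\ge\Psi(z)$. On the other hand, homogeneity and the definition of $\Psi$ give $g\cdot z-h(g)\le k(g)\Psi(z)$. Thus $\Psi(z)\le k(g)\Psi(z)$, and dividing by $\Psi(z)<0$ proves (5).

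Now let $\mu=2\varepsilon^2\delta$, and take the Moreau envelope
$$\Phi(w)=\min_z\Big(\Psi(z)+\frac{|w-z|^2}{2\mu}\Big).$$
It is convex with $1/\mu$-Lipschitz gradient, and $\nabla\Phi(w)\in\partial\Psi(z)$ at the minimizing $z$ [14]. The Lipschitz bound on $\Psi$ gives $\Psi-\delta\le\Phi\le\Psi$, which proves parts 1 and 2.

For $w\in O$, the minimizer satisfies $\Psi(z)\le\Phi(w)<0$. By (5), a nonzero $g=\nabla\Phi(w)$ has $\kappa(\eta_g)\le1-\varepsilon|g|<1$. This proves part 3. ∎

*Proof of Theorem 3.2.* Theorem 3.1 gives one inequality. For the other, take $r,\delta,\Phi,O$ as in Lemma 3.2. In this proof, constants may depend on everything except $m$.

The point $w^\circ$ is interior to $O$, so $mO$ contains an integer point for large $m$. First steer $W$ to that point. This takes finite expected time and does not affect averages, so we restart the clock there.

In each later slot, compute $g(t)=\nabla\Phi(W(t)/m)$ and propose the free action
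$$a_i=\begin{cases}\ell_i(X(t)),& g_i(t)>0,\\ u_i(X(t)),& g_i(t)\le0.\end{cases}$$
Take $A(t)=a$ if $W(t)+a\in mO$, and $A(t)=0$ otherwise. The policy is admissible because $mO\subset K(mb,md)$.

Let $Y(t)=m\Phi(W(t)/m)$. A rejected proposal would have increased $\Phi$. So in either case
$$Y(t+1)\le m\Phi\big((W(t)+a)/m\big)\le Y(t)+\eta_{g(t)}(X(t))+C/m.$$
The vector $g(t)$ changes by at most $C/m$ per slot, and $\eta_g$ is Lipschitz in $g$. Hence
$$Y(t+N)\le Y(t)+\sum_{s=t}^{t+N-1}\eta_{g(t)}(X(s))+CN^2/m. \tag{6}$$

The compact set $O'=O\cap\{\Phi\ge-r+\delta\}$ contains no minimizer of $\Phi$, so $\nabla\Phi\ne0$ on $O'$. By part 3 of Lemma 3.2 and continuity, $\Lambda(\eta_{\nabla\Phi(w)})$ is bounded above by a negative constant on $O'$. By (4), there is an $N$, independent of $m$, such that
$$\mathbb E_x\exp\sum_{s<N}\eta_{\nabla\Phi(w)}(X(s))\le\tfrac14\qquad\text{for all }x\in S,\ w\in O'.$$

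Take $m$ so large that the last term of (6) is at most $\log 2$. If $W(t)/m\in O'$, the conditional expectation of $e^{Y(t+N)}$ is at most $\frac12e^{Y(t)}$. Otherwise $Y(t+N)\le-m(r-\delta)+C$. Therefore
$$\mathbb Ee^{Y(t+N)}\le\tfrac12\mathbb Ee^{Y(t)}+Ce^{-m(r-\delta)},$$
and averaging gives $\langle e^Y\rangle\le Ce^{-m(r-\delta)}$.

Finally, $\omega(t)$ is bounded, and it vanishes unless the proposal is rejected. Rejection requires $Y(t)\ge-m\delta-C$. Markov's inequality gives $\langle\omega\rangle\le Ce^{-m(r-2\delta)}$. Let $\delta\downarrow0$ and $r\uparrow R(b,d)$. ∎

## IV. The Critical Credit

We now evaluate the two ends of the tradeoff, starting with no credit at all.

**Proposition 4.1.** We have $R(b,0)=b\big/\max_J\big(\alpha(J)+\beta_J\big)$.

*Proof.* The choice $w_i=r\alpha_i$ is the smallest that satisfies the first constraint of (LP). It satisfies the second because $\alpha_0\le\bar\alpha$. The third then gives the formula. ∎

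At the other end, let $\mathrm{EL}_o(b)$ be the optimal excess loss in problem (P) of [1], where overdraft is unlimited. Put $\gamma=\alpha_0+\beta_{[n]}$ and
$$\sigma=\min\big\{w([n]):\ w_i\ge\alpha_i\ \ \forall i,\quad w([n]\setminus J)\ge\beta_J-\beta_{[n]}\ \ \forall J\ne\emptyset\big\}.$$

**Proposition 4.2.** Suppose $\gamma>0$, and let $\tau=(\sigma-\alpha_0)/\gamma$. Then $R(b,d)\le b/\gamma$, with equality if and only if $d\ge\tau b$. Moreover, $b^{-1}\log\mathrm{EL}_o(b)\to-1/\gamma$.

*Proof.* The second constraint of (LP), together with the third for $J=[n]$, gives $r\gamma\le b$. At $r=b/\gamma$ these two constraints force $w([n])=d+r\alpha_0$. The constraint for $J$ then reads $w([n]\setminus J)\ge r(\beta_J-\beta_{[n]})$. The inequalities defining $\sigma$ are preserved when $w$ increases. So a feasible $w$ exists exactly when $d+r\alpha_0\ge r\sigma$, that is, when $d\ge\tau b$.

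In problem (P) the averages $\langle A_i\rangle$ are nonnegative and sum to zero, so the excess loss is again $\langle\omega\rangle$. Repeat the proof of Theorem 3.1 with the triples $(-B,0,-\sum_iu_i)$ and $(B,b,\sum_i\ell_i)$. This gives $\mathrm{EL}_o(b)\ge ce^{-b/\gamma}$. The matching upper bound follows from $\mathrm{EL}_o(b)\le\mathrm{EL}(b,\lceil\tau\rceil b)$ and Theorem 3.2. ∎

We call $\tau b$ the *critical credit*. To see its size, consider $n$ independent identical users. Then $\Lambda(\sum_{i\in J}f(x_i))=|J|\,\Lambda(f(x_1))$, so $\alpha_0=\alpha_1$ and $\beta_J=\beta_{\{1\}}$.

- If the users are net generative, then $R(b,d)=\min\{b,(b+d)/n\}/\alpha_1$ and $\tau=n-1$.
- If they are net demanding, then $R(b,d)=b/\beta_{\{1\}}$ and $\tau=0$.

With unlimited overdraft, these two communities are mirror images under $X\mapsto-X$ and $B\mapsto b-B$. A credit limit breaks the symmetry. Net generative users need to borrow energy, whereas net demanding users need to borrow empty space, which creates no debt.

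The assumption of nonzero drifts cannot be dropped.

**Proposition 4.3.** If $\Delta_i=0$, every policy satisfying (1) has $\mathrm{LLR}_i\ge c/(b+d)$.

*Proof.* The asymptotic variance of $X_i$ is positive. Otherwise there would be a function $\psi$ with $x_i=\psi(y)-\psi(x)$ whenever $P(x,y)>0$, which fails at $y=x$ when $x_i\ne0$. By the Markov chain central limit theorem, $\mathbb E_x|\sum_{t<T}X_i(t)|\ge c\sqrt T$ for all $x$ and all large $T$.

Over any $T$ slots, $|\sum_tA_i(t)|\le b+d$. With $T=\lceil C(b+d)^2\rceil$, the expected sum of $|X_i-A_i|$ over these slots is therefore at least $b+d$. So $\langle|X_i-A_i|\rangle\ge c/(b+d)$. By (2), the left side equals $2\,\mathrm{LLR}_i$. ∎

## V. Sharp Bounds for Net Generative Users

In this section $\mathcal G=[n]$, so $\mathrm{EL}=\mathrm{LLR}$. We also assume that $\sum_ix_i<0$ for some $x\in S$, since otherwise the unconstrained system loses no load. Then $\alpha_i=1/\lambda_i$ and $\alpha_0=1/\lambda_e>0$, where $\lambda_i$ and $\lambda_e$ are the standalone and pooled decay rates of [1], [3]. All the $\beta_J$ vanish, and (LP) gives
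$$R(b,d)=\min\{\lambda_eb,\ (b+d)/\bar\alpha\},\qquad\tau=\lambda_e\bar\alpha-1 .$$
We show that in this case Theorem 3.1 is tight up to a constant factor.

### A. The shelf policy

Choose integers $q_i\ge0$ with $\sum_iq_i=b+d$, and give user $i$ a *shelf* with $q_i$ places. Every token occupies one place, and the initial placement is arbitrary. A token on another user's shelf is a *guest*.

Let $V_i$ be the number of places on shelf $i$ not occupied by its owner's tokens. Let $F_i\le V_i$ be the number of guests on that shelf. The empty space in the battery is
$$Z=b-B=\sum_i(V_i-F_i).$$
Put $\varphi(v)=v-\lceil\sqrt v\rceil$. In each slot, the operator does the following.

- **S1.** Draw $(j,k)$ uniformly from $[n]^2$. If user $j$ has a demand and a guest on shelf $k$, and the battery is nonempty, serve her one unit and remove that guest.
- **S2.** Serve the remaining demands unit by unit, as long as the user has a token and the battery holds at least two units. Remove one of her tokens for each unit, guests first.
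- **S3.** Accept each user's surplus onto her own shelf, as far as it has empty places.
- **S4.** Accept the remaining surplus unit by unit onto any shelf $k$ with $F_k<\varphi(V_k)$. Refuse whatever cannot be placed.

These rules keep $W$ in $K(b,d)$. They use no statistics of $X$ beyond the choice of the $q_i$. The last unit in the battery is reserved for S1 so that guests can always leave, as the next lemma shows.

**Lemma 5.1.** There exist $N$ and $p_0>0$, depending only on the chain, with the following property. Given any history with $F_i(t)>0$, a guest leaves shelf $i$ during slots $t,\dots,t+N-1$ with probability at least $p_0$.

*Proof.* Let user $j$ have a guest on shelf $i$. Consider the following event. The chain visits every state and then a state with $x_j<0$. Step S1 draws $(j,i)$ in this last slot, and $(1,1)$ in all the earlier ones. By irreducibility, this happens within $N$ slots with probability at least $p_0$, for suitable $N$ and $p_0$.

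In the earlier slots S1 does nothing, so a nonempty battery stays nonempty. An empty battery leaves $b\ge1$ places empty. It becomes nonempty, at the latest, when the owner of one of these places has a surplus. So in the last slot S1 removes a guest of $j$ from shelf $i$, unless one has already left. ∎

The main step is that lending space does not change the tail of $V_i$ by more than a constant factor.

**Lemma 5.2.** For all $v\ge0$, we have $\langle V_i\ge v\rangle\le Ce^{-\lambda_iv}$, where $C$ does not depend on $b$, $d$ or the shelf sizes.

*Proof.* We drop the index $i$. If $X(t)\le0$, then $V(t+1)\le V(t)-X(t)$. If $X(t)>0$, then S3 lowers $V$ by $X(t)$ unless the shelf fills, in which case $V(t+1)=F(t+1)$. Hence
$$V(t+1)\le\max\{V(t)-X(t),\ F(t+1)\}.$$
Let $M=\langle e^{\lambda F}\rangle$, which is finite because $F\le q$. Lemma A.2 gives
$$\langle V\ge v\rangle\le CMe^{-\lambda v}. \tag{7}$$
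It remains to bound $M$.

Let $\xi$ indicate that a guest leaves the shelf during slots $t,\dots,t+N-1$. If no guest arrives in these slots, then $F(t+N)\le F(t)-\xi$. If the last arrival occurs in slot $s-1$, then $F(t+N)\le F(s)\le\varphi(V(s))$. By Lemma 5.1,
$$\mathbb Ee^{\lambda F(t+N)}\le1+\big(1-p_0(1-e^{-\lambda})\big)\mathbb Ee^{\lambda F(t)}+\sum_{s=t+1}^{t+N}\mathbb Ee^{\lambda\varphi(V(s))}.$$
Averaging over $t$ gives $M\le C\langle e^{\lambda\varphi(V)}\rangle$.

Now apply (7) and $\varphi(v)\le v-\sqrt v$. For any integer $v_0\ge0$,
$$M\le Ce^{\lambda v_0}+CM\sum_{v>v_0}e^{-\lambda\sqrt v},$$
where $C$ does not depend on $v_0$. The series converges, so we can choose $v_0$, depending only on the chain, such that the last term is at most $M/2$. Then $M\le2Ce^{\lambda v_0}$. ∎

**Theorem 5.1.** Under the shelf policy, every user has
$$\mathrm{LLR}_i\le C\big(e^{-\lambda_eb}+e^{-\lambda_iq_i}\big).$$
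Consequently, uniformly over $b\ge1$ and $d\ge0$,
$$\mathrm{LLR}(b,d)\asymp e^{-\lambda_eb}+e^{-(b+d)/\bar\alpha}.$$

*Proof.* If no surplus is refused in slot $t$, then $Z(t+1)\le Z(t)-\sum_iX_i(t)$. If some is refused, then every shelf ends the slot with $F_k\ge\varphi(V_k)$. Setting $H=\sum_k\lceil\sqrt{V_k}\rceil$, we obtain
$$Z(t+1)\le\max\Big\{Z(t)-\sum_iX_i(t),\ H(t+1)\Big\}.$$
By Lemma 5.2,
$$\langle e^{\lambda_eH}\rangle\le\sum_k\big\langle e^{n\lambda_e\lceil\sqrt{V_k}\rceil}\big\rangle\le C.$$
Lemma A.2 then gives $\langle Z\ge z\rangle\le Ce^{-\lambda_ez}$.

Let $L=\max_{x\in S}\sum_i|x_i|$. User $i$ loses load in slot $t$ only if she runs out of tokens, or the battery holds at most one unit during S2. The first event implies $V_i(t)\ge q_i-L$, and the second implies $Z(t)\ge b-L-1$. She loses at most $L$ units per slot, so the bound on $\mathrm{LLR}_i$ follows.

For the second statement, choose $q_i\ge\lfloor(b+d)\alpha_i/\bar\alpha\rfloor$ and sum over the users. The lower bound is Theorem 3.1. ∎

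### B. Price of fairness under a credit limit

As in [1], let $\mathrm{LLR}_e(b)$ be the optimal loss without any fairness constraint. Define $\mathrm{PoF}(b,d)=\mathrm{LLR}(b,d)/\mathrm{LLR}_e(b)$.

**Corollary 5.2.** There is an integer $C_0$, depending only on the chain, such that the following hold for all $b\ge1$ and $d\ge0$.

1. $\mathrm{PoF}(b,d)\asymp1+e^{(\tau b-d)/\bar\alpha}$.
2. Some collection of private batteries of total size $b+d+C_0$ has total loss at most $\mathrm{LLR}(b,d)$.
3. If $d\le\tau b$, every collection of private batteries of total size $b+d$ has total loss at least $\mathrm{LLR}(b+C_0,d)$.

*Proof.* Apply Lemma A.1 with $Y=-B$, $h=0$ and $f=-\sum_ix_i$. Here $v^-$ is at most the total unmet demand, so $\mathrm{LLR}_e(b)\ge ce^{-\lambda_eb}$. Theorem 5.1 with large $d$ gives the reverse bound. Part 1 follows by division.

For a greedily operated private battery of size $q$, apply Lemma A.2 to its empty space, with $H=0$. Its loss is at most $Ce^{-\lambda_iq}$. Sizes proportional to the $\alpha_i$, up to rounding, therefore give total loss at most $Ce^{-(b+d+C_0)/\bar\alpha}$. For large $C_0$, this is below the lower bound in Theorem 5.1, which proves part 2.

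Private batteries of total size $b+d$ form an admissible policy for a shared battery of size $b+d$ with no credit. So their loss is at least $ce^{-(b+d)/\bar\alpha}$. If $d\le\tau b$, then $\mathrm{LLR}(b+C_0,d)\le Ce^{-(b+d+C_0)/\bar\alpha}$. Part 3 follows for large $C_0$. ∎

Parts 2 and 3 say that credit replaces storage one for one, up to the critical credit. In particular, when $d=0$, no dynamic sharing of space improves on a fixed partition by more than $C_0$ units of storage.

By part 1, the price of fairness stays bounded exactly when $d\ge\tau b-O(1)$. Since unlimited overdraft can only help, the price of fairness defined in [1] is bounded in $b$ for every fixed net generative system.

For example, Figure 1a of [1] considers two independent users with i.i.d. steps $\pm1$, who generate with probabilities $0.95$ and $0.51$. Here
$$\lambda_1=\log19,\qquad\lambda_2=\log(51/49),\qquad\lambda_e=(\lambda_1+\lambda_2)/2,$$
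so $\tau\approx36.8$. The price of fairness for this pair is bounded as the battery grows. Keeping it bounded under a credit limit requires credit of about 37 times the battery size.

## VI. Concluding Remarks and Future Work

We have determined the optimal reliability exponent of a shared battery for every combination of storage and credit. Among net generative users, the economy of scale from sharing rests on lending: all but a bounded part of the storage saved must be matched by credit.

When some users are net demanding, our lower bound holds with a constant prefactor, but our upper bound matches only its exponent. Our constants depend on the chain, and hence on $n$, so the results do not cover communities that grow with the battery. It would also be natural to put a price on default and choose $b$ and $d$ jointly. At the level of exponents, (LP) already supplies the constraints of that problem.

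## Appendix A: One-Dimensional Estimates

Throughout, $\pi(f)<0$ and $\kappa=\kappa(f)>0$. The processes $Y$ and $H$ are bounded, and their values at time $t$ are fixed before $X(t)$ is revealed. The constants do not depend on the bounds on $Y$ and $H$. Both proofs use the classical exponential martingale of a Markov additive process.

**Lemma A.1.** Suppose $Y(t)\le h$ and $Y(t+1)=Y(t)+f(X(t))+v(t)$, where $|v(t)|\le L$. Then
$$\langle v^-\rangle\ge c\,e^{-(h-\langle Y\rangle)/\kappa},$$
where $c$ depends only on $P$, $f$ and $L$.

*Proof.* For $\theta>0$, put $M_\theta(t)=e^{\theta Y(t)}\rho_{\theta f}(X(t))$. Given the history before $X(t+1)$ is revealed, the mean of $M_\theta(t+1)$ is $e^{\Lambda(\theta f)+\theta v(t)}M_\theta(t)$. Averaging gives
$$\big\langle(e^{\theta v}-1)M_\theta\big\rangle=\big(e^{-\Lambda(\theta f)}-1\big)\langle M_\theta\rangle. \tag{8}$$

At $\theta=1/\kappa$ the right side is zero. Since $e^{\theta v}-1\ge\theta v^+-\theta v^-$ and $Y\le h$,
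$$\langle v^+e^{Y/\kappa}\rangle\le Ce^{h/\kappa}\langle v^-\rangle .$$

At $\theta=1/(2\kappa)$ the coefficient on the right of (8) is positive, and $e^{\theta v}-1\le Cv^+$. Jensen's inequality, (8) and the Cauchy–Schwarz inequality give, in turn,
$$e^{\langle Y\rangle/(2\kappa)}\le\langle e^{Y/(2\kappa)}\rangle\le C\langle v^+e^{Y/(2\kappa)}\rangle\le C\sqrt L\,\langle v^+e^{Y/\kappa}\rangle^{1/2}.$$
Squaring and combining the two bounds proves the lemma. ∎

**Lemma A.2.** Suppose $Y(t+1)\le\max\{Y(t)+f(X(t)),\ H(t+1)\}$. Then for all real $y$,
$$\langle Y\ge y\rangle\le Ce^{-y/\kappa}\langle e^{H/\kappa}\rangle,$$
where $C$ depends only on $P$ and $f$.

*Proof.* Let $\Sigma_k=\sum_{t<k}f(X(t))$ and $U(z)=\max_x\sum_{k\ge0}\mathbb P_x(\Sigma_k\ge z)$. We first show that $U(z)\le Ce^{-z/\kappa}$ for all real $z$.

For $z\le0$, apply Chernoff's bound and (4) to $f/(2\kappa)$, and sum the geometric series. This gives $U(z)\le Ce^{-z/(2\kappa)}\le Ce^{-z/\kappa}$.

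For $z>0$, use the nonnegative martingale $e^{\Sigma_k/\kappa}\rho_{f/\kappa}(X(k))$. By the maximal inequality, the walk reaches $[z,\infty)$ with probability at most $Ce^{-z/\kappa}$. Its overshoot is at most $\max f$. The strong Markov property gives $U(z)\le Ce^{-z/\kappa}\,U(-\max f)$, as required.

Now set $H(0)=Y(0)$. Iterating the hypothesis gives
$$Y(t)\le\max_{s\le t}\big(H(s)+\Sigma_t-\Sigma_s\big).$$
By a union bound and the Markov property at time $s$,
$$\sum_{t<T}\mathbb P(Y(t)\ge y)\le\sum_{s<T}\mathbb E\,U(y-H(s))\le Ce^{-y/\kappa}\sum_{s<T}\mathbb Ee^{H(s)/\kappa}.$$
Divide by $T$ and pass to the limit. ∎
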